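# Shrinkage under Symmetric Convex Loss in High Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies shrinkage of the maximum likelihood estimator (MLE) towards a restricted estimator under a symmetric convex loss. The loss need not be smooth, additive, or invariant to rotations or permutations. We define an effective dimension $d$. It equals the shrinkage dimension of Hansen (2016) for quadratic loss, and the Dvoretzky dimension for a norm under full shrinkage. If $d$ exceeds an absolute constant, two explicit estimators have strictly smaller asymptotic risk than the MLE at every local parameter. The first matches the best fixed average that gives the MLE weight at least one half. The second attains a generalized Pinsker bound outside a set of local parameters of small Gaussian measure. Both remainders vanish as $d$ grows, provided a doubling constant of the loss stays bounded. We show that the bound applies to all estimators, which proves the convex case of a conjecture of Hansen.

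We also treat inference. For any norm whose Dvoretzky-type dimension is large enough, we construct a confidence ball which is never larger than the usual ball and has strictly higher asymptotic coverage at every local parameter. Under full shrinkage towards a correct restriction, the radius is halved in the high-dimensional limit. For maximum absolute error, neither this factor nor the restriction on the weight can be improved.

## 1 Introduction

The case against the efficiency of maximum likelihood has been made almost entirely with squared error. James and Stein (1961) showed that shrinkage lowers the mean squared error of a normal mean at every parameter value, and Pinsker (1980) found the lowest risk attainable on a high-dimensional ball. Hansen (2016) carried both results to general parametric models. His estimator dominates the MLE and attains a local minimax bound, provided that the loss is locally quadratic.

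Many criteria are not of this kind. Forecasts are scored by absolute error, impulse responses and event studies by their largest error, and matrices by the operator norm. Under such criteria conventional shrinkage can do great harm. Let $X\sim \mathrm N(\delta,I_p)$ with $\delta=(\sqrt p,0,\dots,0)'$. The largest coordinate error of the MLE is about $\sqrt{2\log p}$, while that of the James-Stein estimator is about $\sqrt p/2$. One may therefore ask whether large gains without any offsetting loss are an artifact of squared error.

This paper shows that they are not. We attach to each symmetric convex loss an effective dimension $d$ and prove four results, all in the local asymptotic framework.

First, if $d$ exceeds an absolute constant, a class of averaging estimators strictly dominates the MLE. The constant does not depend on the loss, the model, or the number of parameters.

Second, the gains are of first order. One member of the class does as well as the best fixed average with weight at least one half on the MLE. Another attains a generalized Pinsker bound for most local parameters. The remainders are of order $J\sqrt{\log d/d}$, where $J$ is a doubling constant of the loss. We also prove that the bound applies to every estimator. Hansen conjectured that his lower bound extends beyond quadratic loss, and this settles the convex case.

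Third, for any norm of sufficiently high dimension, the usual confidence ball can be replaced by one which is never larger and has higher asymptotic coverage everywhere. Under full shrinkage towards a correct restriction it is about half as wide. This includes simultaneous confidence bands.

Fourth, the main qualifications are necessary. For maximum absolute error, no estimator can track the best average over a wider range of weights, none can attain the Pinsker bound uniformly, and no valid band can improve on the factor one half. For norms under full shrinkage, a dominating estimator can have negligible risk at the restriction only if $d$ diverges.

The quadratic theory rests on the unbiased risk estimate of Stein (1981), which is unavailable here. We use three tools in its place. The first is an exactly unbiased estimate of the risk of a fixed average with weight at least one half on the MLE. The second bounds the cost of estimating the weight by the square root of the gain from shrinkage. The third is a Prékopa-Leindler inequality in which the interpolation weight depends on the point.

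The theory has limitations. The constants are large and we have not optimized them, so the theorems give no guarantee at moderate dimensions. As in Hansen (2016), the sample size diverges before the dimension does. Asymmetric losses are excluded, as are nonconvex losses other than non-coverage. Finally, the estimators depend on the loss.

The closest work on general losses is Brown (1966), who proved inadmissibility in three or more dimensions for a wide class of losses. His argument uses a small perturbation of the form introduced by Stein (1956), and does not give a gain comparable to the risk. Our smallest weight borrows that form. More explicit results exist for polynomial losses (Berger, 1978) and for functions of a quadratic form (Brandwein and Strawderman, 1980; Hwang, 1985). Donoho and Johnstone (1994) found asymptotic minimax risks for $\ell_q$ losses on $\ell_p$ balls, without a dominance requirement. In econometrics, Mallows averaging (Hansen, 2007) and the dominance theory of Cheng, Liao and Shi (2019) use quadratic loss.

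Hwang and Casella (1982) showed that recentering a confidence sphere raises its coverage. Tseng and Brown (1997) and Samworth (2005) constructed smaller sets, and Casella and Hwang (2012) survey the subject. The benchmark in that literature is the Euclidean ball. For bands, the order of the width cannot adapt (Low, 1997; Genovese and Wasserman, 2008), which is one motivation for the weaker coverage criteria of Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Our results are consistent with this, and identify the constant factor that can be saved.

Section 2 describes the model and the effective dimension. Section 3 defines the estimators and Section 4 gives their limits. Section 5 proves dominance and Section 6 measures the gain. Section 7 gives the efficiency bound, Section 8 the confidence sets, and Section 9 the impossibility results. Proofs are in the appendix.

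## 2 Model

### 2.1 Parameters and Restrictions

The setting follows Hansen (2016). The model is indexed by $\theta\in\mathbb R^m$, the parameter of interest is $\beta=g(\theta)\in\mathbb R^q$, and we shrink towards $p$ restrictions $r(\theta)=0$. The true value is $\theta_n=\theta_0+n^{-1/2}h$ with $r(\theta_0)=0$, and $\beta_n=g(\theta_n)$. Let $\widehat\theta_n$ be the MLE and $\widetilde\theta_n$ the restricted estimator. Set $\widehat\beta_n=g(\widehat\theta_n)$ and $\widetilde\beta_n=g(\widetilde\theta_n)$.

**Assumption 1**

1. *The observations are i.i.d. from a model which is differentiable in quadratic mean at the interior point $\theta_0$, with nonsingular information matrix $V^{-1}$.*
2. *The functions $g$ and $r$ are continuously differentiable near $\theta_0$. With $G=\partial g(\theta_0)'/\partial\theta$ and $R=\partial r(\theta_0)'/\partial\theta$, the rank of $R$ is $p$ and $G'VR\ne0$.*
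3. *For each $h$, $\sqrt n(\widehat\theta_n-\theta_n)\to_d \mathrm N(0,V)$, there is an estimator $\widehat V_n\to_pV$, and $\widetilde\theta_n=\widehat\theta_n-VR(R'VR)^{-1}r(\widehat\theta_n)+o_p(n^{-1/2})$.*

The likelihood structure in part 1 is needed only for Theorem 4. The results on dominance and coverage thus also apply to efficient GMM.

Define
$$\delta=(R'VR)^{-1/2}R'h,\qquad S=G'VR(R'VR)^{-1/2},\qquad \Omega=G'VG-SS'.$$
Let $Z\sim\mathrm N(0,I_p)$ and $U\sim\mathrm N(0,\Omega)$ be independent, and put
$$X=\delta+Z,\qquad e(\varepsilon)=(1-\varepsilon)Z-\varepsilon\delta .$$
Let $X_n=(\widehat R_n'\widehat V_n\widehat R_n)^{-1/2}\sqrt n\,r(\widehat\theta_n)$, where $\widehat R_n$ is the derivative at $\widehat\theta_n$. By the delta method,
$$\left(X_n,\ \sqrt n(\widehat\beta_n-\beta_n),\ \sqrt n(\widetilde\beta_n-\beta_n)\right)\to_d\left(X,\ U+SZ,\ U-S\delta\right).\tag{1}$$
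The average $(1-\varepsilon)\widehat\beta_n+\varepsilon\widetilde\beta_n$ therefore has limiting error $U+Se(\varepsilon)$. We speak of **full shrinkage** when $\Omega=0$, so that the restrictions determine $\beta$ to first order.

### 2.2 Loss and Risk Function

The loss of an estimator $T_n$ is $\ell(\sqrt n(T_n-\beta_n))$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 2** *The function $\ell:\mathbb R^q\to[0,\infty)$ is convex and even, equals zero exactly at the origin, and grows at most exponentially.*

The asymptotic risk is
$$\rho(h,T)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}\mathbb E_{\theta_n}\min\left[\ell(\sqrt n(T_n-\beta_n)),\zeta\right].$$
It equals $\mathbb E\ell(\psi)$ whenever the scaled error converges in distribution to $\psi$. The MLE has risk $\rho_1=\mathbb E\ell(U+SZ)$, and a correctly restricted estimator has risk $\rho_0=\mathbb E\ell(U)$. The value of knowing the restriction is $\Delta=\rho_1-\rho_0>0$. We define the normalized risk and the reduced loss as
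$$\overline\rho(h,T)=\frac{\rho(h,T)-\rho_0}{\Delta},\qquad L(y)=\frac{\mathbb E\ell(U+Sy)-\rho_0}{\Delta}.$$
The function $L$ is convex and even on $\mathbb R^p$, with $L(0)=0$ and $\mathbb EL(Z)=1$. The normalized risk of the MLE is $1$, and that of the restricted estimator is $L(\delta)$.

### 2.3 Effective Dimension

The **effective dimension** $d$ is defined by
$$d^{-1/2}=\text{the Lipschitz constant of }\log(1+L).\tag{2}$$
We also set $M(s)=\mathbb EL(sZ)$ and call $J=M(2)\ge2$ the **doubling constant**.

**Example 1** *If $\ell(y)=y'Wy$, then $L(y)=y'Ay/\operatorname{tr}(A)$ with $A=S'WS$. Maximizing $|\nabla L|/(1+L)$ gives $d=\operatorname{tr}(A)/\lambda_{\max}(A)$, which is exactly Hansen's shrinkage dimension. Here $M(s)=s^2$ and $J=4$.*

**Example 2** *Let $\ell=\|\cdot\|$ be any norm, and let $\sigma^2$ be the maximum of $a'G'VGa$ over the unit ball of the dual norm. Then $L$ is $(\sigma/\Delta)$-Lipschitz, so*
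$$d\ge d_*=\Delta^2/\sigma^2.\tag{3}$$
*Also $J\le2\rho_1/\Delta$. Under full shrinkage $J=2$ and $d=d_*$, which is the dimension in Milman's (1971) form of Dvoretzky's theorem. If in addition $S=I_p$, then $d=2p/\pi$ for the sum of absolute errors, and $d\sim2\log p$ for the maximum absolute error.*

## 3 Estimation

### 3.1 An Unbiased Risk Estimate

Let $N\sim\mathrm N(0,I_p)$ be independent of everything else. For $0\le\varepsilon\le1$ define
$$b(\varepsilon,x)=\mathbb EL\left(\varepsilon x+(1-\varepsilon)N\right),\qquad u(\varepsilon,x)=\mathbb EL\left(\varepsilon x+\sqrt{(1-2\varepsilon)_+}\,N\right).$$
The fixed average with weight $\varepsilon$ has normalized risk $b(\varepsilon,\delta)$, which is convex in $\varepsilon$. Its parametric bootstrap estimate is $b(\varepsilon,X)$.

Since $\varepsilon^2+(1-2\varepsilon)=(1-\varepsilon)^2$, we have $\mathbb Eu(\varepsilon,X)=\mathbb EL(\varepsilon\delta+\max(\varepsilon,1-\varepsilon)Z)$. Additional noise raises the mean of a convex function. Hence $u\le b$, and
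$$\mathbb Eu(\varepsilon,X)\ge b(\varepsilon,\delta),\quad\text{with equality if }\varepsilon\le1/2.\tag{4}$$
Thus $u$ is a Mallows criterion for a general loss. It is exactly unbiased when the MLE receives at least half of the weight. Both $b$ and $u$ can be computed by simulation.

### 3.2 Bounds on the Weight

Fix an integer $k\ge2$, and set $\kappa=1/k$ and $\mathcal G=\{0,\kappa,2\kappa,\dots,1\}$. Let
$$\mathcal C=\{x:b(\kappa,x)\le1-\kappa^2\}$$
be the set on which the bootstrap indicates that a little shrinkage helps. It is closed and convex, and it contains zero. Let $D(x)$ be the Euclidean distance from $x$ to $\mathcal C$.

The **floor** is
$$\varepsilon_-(x)=\frac1{32k+D(x)^2}.\tag{5}$$
The **ceiling** $\varepsilon_+(x)$ is the largest $\varepsilon\in\mathcal G$ with $u(\varepsilon,x)\le1-\kappa$, if $x\in\mathcal C$ and such a point exists. Otherwise $\varepsilon_+(x)=\varepsilon_-(x)$. Since $u(0,x)=1$, we always have $\varepsilon_-\le\varepsilon_+$.

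The ceiling permits heavy shrinkage only when the estimated risk is low. Like a pretest, it is occasionally wrong. The floor produces a small gain at every parameter value, and this gain pays for the mistakes.

### 3.3 Shrinkage Estimators

We use two weights which lie between these bounds.

1. **Mallows weight.** Let $\varepsilon^\circ(x)$ be the smallest minimizer of $u(\cdot,x)$ on $\mathcal G\cap[0,1/2)$, and let $u^\circ(x)$ be the minimum. Call $x$ *accepted* if $x\in\mathcal C$ and $u^\circ(x)\le1-\kappa$. Set $\varepsilon_M(x)=\varepsilon^\circ(x)$ if $x$ is accepted, and $\varepsilon_M(x)=\varepsilon_-(x)$ otherwise.

2. **Stein weight.** Let $\varepsilon^\dagger(x)$ be the largest $\varepsilon\in\mathcal G$ with $L(\sqrt\varepsilon\,x)\le1$. Set $\varepsilon_S=\max\{\varepsilon_-,\min(\varepsilon^\dagger,\varepsilon_+)\}$.

For quadratic loss, $\varepsilon^\dagger$ is the positive-part James-Stein fraction $\min\{1,\operatorname{tr}(A)/x'Ax\}$ rounded down to the grid.

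The feasible weights $\widehat\varepsilon_M$ and $\widehat\varepsilon_S$ evaluate these functions at $X_n$, with $S$ and $\Omega$ replaced by plug-in estimates. The estimators are
$$\widehat\beta^M_n=(1-\widehat\varepsilon_M)\widehat\beta_n+\widehat\varepsilon_M\widetilde\beta_n,\qquad \widehat\beta^S_n=(1-\widehat\varepsilon_S)\widehat\beta_n+\widehat\varepsilon_S\widetilde\beta_n.$$

## 4 Asymptotic Distribution

**Theorem 1** *Under Assumptions 1 and 2, for every $h$ and every fixed $k$,*
$$\sqrt n(\widehat\beta^M_n-\beta_n)\to_dU+Se(\varepsilon_M(X)),\qquad\sqrt n(\widehat\beta^S_n-\beta_n)\to_dU+Se(\varepsilon_S(X)).$$

Because $U$ is independent of $X$, the normalized risk of either estimator is $\mathbb EL(e(\varepsilon(X)))$ for the corresponding weight. The risk bounds below are therefore also exact finite-sample results for a normal mean with known covariance.

## 5 Asymptotic Risk

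Our main result is the following.

**Theorem 2** *There is an absolute constant $K$ with the following property. Suppose that Assumptions 1 and 2 hold and*
$$k\ge K,\qquad d\ge Kk^2\log k.\tag{6}$$
*Then every measurable weight function with*
$$\varepsilon_-(x)\le\varepsilon(x)\le\varepsilon_+(x)\quad\text{for all }x\tag{7}$$
*satisfies $\mathbb EL(e(\varepsilon(X)))<1$ for every $\delta\in\mathbb R^p$. In particular, for every $h$,*
$$\rho(h,\widehat\beta^M)<\rho(h,\widehat\beta)\qquad\text{and}\qquad\rho(h,\widehat\beta^S)<\rho(h,\widehat\beta).$$

An integer $k$ satisfying (6) exists as soon as $d$ exceeds an absolute constant. Conditions (6) and (7) play the roles of Hansen's condition $d>2$ and of his interval for the shrinkage parameter. The inequalities have no remainder term, and they hold however large $h$ may be.

This exactness is the difficult part. When $h$ is large, the gain is far smaller than the standard deviation of the loss, so concentration alone cannot give the sign of the risk difference. Lemma 3 in the appendix shows that the cost of using a random weight decreases together with the gain.

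## 6 High Dimensional Shrinkage

We next measure the gain. For $c\ge0$, let $\pi_c$ be the $\mathrm N(0,cI_p)$ distribution for $\delta$, and define the **generalized Pinsker value**
$$B(c)=M\left(\sqrt{c/(1+c)}\right).$$
It equals $c/(1+c)$ for quadratic loss, and $\sqrt{c/(1+c)}$ for a norm under full shrinkage. The risks of our estimators depend on $h$ only through $\delta$.

**Theorem 3** *The constant $K$ can be chosen so that the following hold under Assumptions 1 and 2 and condition (6). For every $h$,*
$$\overline\rho(h,\widehat\beta^M)\le\min_{0\le\varepsilon\le1/2}b(\varepsilon,\delta)+KJ\kappa.\tag{8}$$
*For every $c\ge0$,*
$$\int\left(\overline\rho(h,\widehat\beta^S)-B(c)\right)_+d\pi_c(\delta)\le KJ\kappa.\tag{9}$$
*If $\ell$ is a norm and shrinkage is full, then for every $h$,*
$$\overline\rho(h,\widehat\beta^S)\le3L(\delta)+K\kappa.\tag{10}$$

The largest permissible $k$ makes $\kappa$ of order $\sqrt{\log d/d}$. The remainders then vanish as $d\to\infty$ with $J$ bounded.

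Inequality (8) extends the optimality of Mallows averaging to convex loss, for weights up to one half. Since $b(1/2,\delta)\le(1+L(\delta))/2$, the Mallows estimator collects at least half of any advantage that the restricted estimator has over the MLE, up to the remainder. Inequality (9) with $c=0$ shows that the Stein estimator collects essentially all of it when the restriction is true.

For norms we obtain a statement which involves no condition on the dimension.

**Corollary 1** *Let $Y\sim\mathrm N(\mu,\Sigma)$ with $\Sigma$ known and nonsingular, and let $\|\cdot\|$ be any norm. Put $\rho_1=\mathbb E\|Y-\mu\|$, and let $\sigma^2$ be the maximum of $a'\Sigma a$ over the dual unit ball. There is an estimator $T(Y)$ such that, for all $\mu$ and an absolute constant $C$,*
$$\mathbb E\|T-\mu\|\le\min\left\{\rho_1,\ 3\|\mu\|+C\sigma\sqrt{\log(2+\rho_1/\sigma)}\right\}.$$

The estimator is never worse than $Y$. Near the origin its risk is, up to a logarithm, the standard error of a single linear functional.

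## 7 Minimax Risk

Define the local region
$$\mathbf H(c)=\{h:L(\delta)\le M(\sqrt c)\}.$$
For quadratic loss this is the region used by Hansen.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold and $d>0$. Let $c>0$, let $\mathcal D\subset\mathbb R^p$ be a Borel set with $\pi_c(\mathcal D)>0$, and put $\mathbf H=\{h:\delta\in\mathcal D\}$. For any sequence of estimators $T_n$,*
$$\sup_{I\subset\mathbf H}\liminf_{n\to\infty}\max_{h\in I}\mathbb E_{\theta_n}\ell\left(\sqrt n(T_n-\beta_n)\right)\ge\rho_0+\Delta\left(B(c)-\frac2{\pi_c(\mathcal D)\sqrt d}\right),\tag{11}$$
*where $I$ ranges over finite sets. For $\mathbf H=\mathbf H(c)$ the right side is at least $\rho_0+\Delta(B(c)-4/\sqrt d)$.*

The last statement extends Theorems 4 and 5 of Hansen (2016) to convex loss. Its remainder has order $d^{-1/2}$, where his has order $d^{-1/3}$.

Theorems 3 and 4 together identify $B(c)$ as the efficiency bound for typical violations of the restriction. Fix $t>0$. By (11), no estimator has normalized risk below $B(c)-t$ throughout a set whose $\pi_c$-probability exceeds $2/(t\sqrt d)$. By (9), the Stein estimator has normalized risk at most $B(c)+t$ outside a set of probability $KJ\kappa/t$. It achieves this for all $c$ at once, while dominating the MLE.

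For a norm under full shrinkage, Theorem 2 and (10) also bound the maximum normalized risk on $\mathbf H(c)$ by $\sqrt{10}\,B(c)+K\kappa$. Section 9 shows that some factor greater than one is unavoidable.

## 8 Confidence Sets

Let $\ell=\|\cdot\|$ be a norm, and let $t_\alpha$ be the $1-\alpha$ quantile of $\|U+SZ\|$. The usual confidence set is $\{\beta:\sqrt n\|\widehat\beta_n-\beta\|\le\widehat t_\alpha\}$, where $\widehat t_\alpha$ is the plug-in estimate. For a weighted maximum norm this is a simultaneous band.

Define
$$t^*(x)=\begin{cases}\min\{t_\alpha,\ \rho_0+\Delta(u^\circ(x)+\kappa/2)\}&\text{if $x$ is accepted,}\\ t_\alpha&\text{otherwise.}\end{cases}$$
Let $\widehat t^*$ be its plug-in version evaluated at $X_n$. Our confidence set is
$$\mathrm{CS}_n=\{\beta:\sqrt n\|\widehat\beta^M_n-\beta\|\le\widehat t^*\}.$$
It has the same shape as the usual set, and $\widehat t^*\le\widehat t_\alpha$ in every sample.

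**Theorem 5** *For each $\alpha\in(0,1/2]$ there is a constant $K_\alpha$, depending only on $\alpha$, with the following property. Suppose that Assumption 1 holds, $\ell$ is a norm, $k\ge K_\alpha$, and $d_*\ge K_\alpha k^4$, with $d_*$ defined in (3). Then for every $h$,*
$$\liminf_{n\to\infty}\mathbb P_{\theta_n}(\beta_n\in\mathrm{CS}_n)>1-\alpha.\tag{12}$$
*Moreover $|t_\alpha-\rho_1|\le\kappa^2\Delta$, $\widehat t^*\to_dt^*(X)$, and with probability at least $1-\kappa$,*
$$t^*(X)\le\min_{0\le\varepsilon\le1/2}\mathbb E\|U+Se(\varepsilon)\|+5J\kappa\Delta.\tag{13}$$

Under full shrinkage the minimum in (13) is at most $\mathbb E\|SX\|/2$. In high dimension the radius is therefore reduced whenever $\mathbb E\|SX\|/\rho_1$ is bounded away from and below two. At $\delta=0$ the ratio of the two radii is at most $1/2+O(\kappa)$, with probability at least $1-\kappa$.

Theorem 5 does not follow from Theorem 2, because non-coverage is not a convex loss. Its proof uses Lemma 5 in the appendix.

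## 9 Limits to Shrinkage

In this section we observe $X\sim\mathrm N(\delta,I_p)$ and estimate $S\delta$ under a norm, so that shrinkage is full. Estimators are arbitrary and need not be averages. Write $\overline\rho(\delta,T)=\mathbb E_\delta\|T-S\delta\|/\Delta$.

**Theorem 6**

1. *For any norm, if $\sup_\delta\overline\rho(\delta,T)\le1$ then $\overline\rho(0,T)\ge e^{-9d}/4$.*

*Now let $S=I_p$, let the norm be the maximum absolute value, and let $p\to\infty$.*

2. *The minimax normalized risk on $\mathbf H(c)$ tends to $\min(\sqrt c,1)$, which exceeds $B(c)$ for every $c>0$.*
3. *For any $\bar\varepsilon\in(1/2,1]$ and any estimators $T_p$,*
$$\liminf_{p\to\infty}\sup_\delta\left[\overline\rho(\delta,T_p)-\min_{0\le\varepsilon\le\bar\varepsilon}b(\varepsilon,\delta)\right]\ge\frac{\bar\varepsilon-1/2}2.$$
4. *Suppose that a ball with data-dependent center and radius $t_p$ covers $\delta$ with probability at least $1-\alpha$, for all $\delta$. Then $\liminf_p\mathbb P_0(t_p\ge a\Delta/2)\ge1-2\alpha$ for every $a<1$.*

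By part 1 and (10), a sequence of norms admits dominating estimators with vanishing normalized risk at the restriction if and only if $d\to\infty$. Part 2 shows that the uniform attainment of Pinsker's bound does not extend to all convex losses, so an exceptional set is needed in (9). Parts 3 and 4 show that the number one half in (8) and (13) is a feature of the problem and not of our method.

## 10 Conclusion

The inefficiency of the MLE does not depend on squared error. Under a symmetric convex loss of high effective dimension, averaging with a restricted estimator lowers asymptotic risk everywhere. With a bounded doubling constant it also attains the efficiency bound for typical local violations. For norms of high dimension, the same construction gives confidence sets which are never larger and cover more often.

Several questions remain. It would be useful to have thresholds for $d$ small enough for applications, and to allow asymmetric losses. We also do not know which losses admit a dominating estimator that is exactly minimax, to first order, on every region $\mathbf H(c)$.

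## 11 Appendix

**Proof of Theorem 1:** By dominated convergence, $L$, $b$ and $u$ are jointly continuous in $(S,\Omega,x)$ near the true $(S,\Omega)$.

The same is true of $D$. To see this, take a sequence of matrices converging to $(S,\Omega)$, with sets $\mathcal C_j\ni0$. Limits of points of $\mathcal C_j$ lie in $\mathcal C$. Conversely, $b(\kappa,0)\le1-\kappa<1-\kappa^2$, so for $x\in\mathcal C$ and $0\le s<1$ the point $sx$ eventually lies in $\mathcal C_j$. The distances thus converge pointwise, and they are all 1-Lipschitz.

Both weights are therefore continuous in $(S,\Omega,x)$, except possibly where $b(\kappa,x)=1-\kappa^2$, or $u(\varepsilon,x)=1-\kappa$, or $L(\sqrt\varepsilon x)=1$ for a nonzero $\varepsilon\in\mathcal G$, or $u(\varepsilon,x)=u(\varepsilon',x)$ for distinct grid points below $1/2$. Each of the first three is a level set of a convex function, at a level above its value at zero, and so is null. The last is the zero set of a real analytic function. This function does not vanish at the origin, because $u(\varepsilon,0)=M(\sqrt{1-2\varepsilon})$ is strictly decreasing, so its zero set is also null. The result follows from (1) and the continuous mapping theorem. ∎

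From now on $\eta=d^{-1/2}$, and $C$ denotes absolute constants which do not depend on $K$. By (2), $|\nabla L|\le\eta(1+L)$ almost everywhere. The function $M$ is convex and increasing, $M(s)\le s$ on $[0,1]$, and its slope is at most $J$ on $[0,1]$ and at most $2J$ on $[0,3/2]$.

We use Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorems 5.5 and 5.6). If $H$ is a $\lambda$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{t(H-\mathbb EH)}\le e^{t^2\lambda^2/2}$ and $\mathbb P(H-\mathbb EH\ge t)\le e^{-t^2/2\lambda^2}$ for $t\ge0$. In particular, if $\log F$ is $\lambda$-Lipschitz,
$$0\le\log\mathbb EF-\mathbb E\log F\le\lambda^2/2,\qquad\mathbb EF^2\le e^{2\lambda^2}(\mathbb EF)^2.\tag{14}$$
Averaging preserves a Lipschitz bound on the logarithm. Thus $\log(1+u(\varepsilon,\cdot))$ and $\log(1+b(\varepsilon,\cdot))$ are $\varepsilon\eta$-Lipschitz.

Until the end of the proof of Theorem 3 we assume (6) with $K$ large. Then $\kappa$ and $\eta/\kappa\le(K\log k)^{-1/2}$ are as small as we wish.

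**Lemma 1** *Let $0<s\le1$, $y\in\mathbb R^p$ and $F(v)=\mathbb E[1+L(y+v+sN)]$. For $|v|\le1/\eta$,*
$$F(v)\le F(0)+\nabla F(0)'v+2\eta F(0)|v|^2/s.$$

**Proof:** For a unit vector $a$, Gaussian integration by parts, Cauchy-Schwarz and (14) give
$$a'\nabla^2F(v)a=s^{-1}\mathbb E\left[(a'N)\,a'\nabla L(y+v+sN)\right]\le s^{-1}\eta e^{\eta^2}F(v)\le s^{-1}\eta e^{1+\eta^2}F(0).$$
Since $e^{1+\eta^2}\le4$, Taylor's theorem gives the result. ∎

**Lemma 2** *For every $x$ and $0\le\varepsilon\le8\varepsilon_-(x)$, we have $b(\varepsilon,x)\le1-\kappa\varepsilon/2$.*

**Proof:** Write $x=x_0+y$ with $x_0\in\mathcal C$ and $|y|=D(x)$. By (5), $2\varepsilon\le\kappa$, $\varepsilon|y|^2\le8$ and $|2\varepsilon y|\le1$. Convexity of $L$ gives
$$b(\varepsilon,x)\le\tfrac12b(2\varepsilon,x_0)+\tfrac12\mathbb EL(N+2\varepsilon y).$$
Convexity of $b(\cdot,x_0)$ gives $b(2\varepsilon,x_0)\le1-2\kappa\varepsilon$. Since $L$ is even, Lemma 1 gives $\mathbb EL(N+2\varepsilon y)\le1+16\eta\varepsilon^2|y|^2$. Hence $b(\varepsilon,x)\le1-\kappa\varepsilon+64\eta\varepsilon\le1-\kappa\varepsilon/2$. ∎

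Fix $\delta$, and let $\Gamma(\varepsilon)=1-b(\varepsilon,\delta)$ be the gain from a fixed weight. It is concave, with $\Gamma(0)=0$ and $\Gamma\le1$.

**Lemma 3** *Let $0<\varepsilon\le1/2$ satisfy $\Gamma(\varepsilon)>0$ and $\Gamma(2\varepsilon)\ge0$. Put $Y(Z)=L(e(\varepsilon))-L(Z)$. For any $\lambda$-Lipschitz function $a$,*
$$|\operatorname{cov}(a(Z),Y(Z))|\le\lambda\left(28\sqrt{\eta\Gamma(\varepsilon)}+2\varepsilon\eta\right).$$

**Proof:** For $0\le t<1$ let $s=\sqrt{1-t^2}$, $Z_t=tZ+sN$ and $e_t(\varepsilon)=(1-\varepsilon)Z_t-\varepsilon\delta$. The Gaussian covariance identity (Houdré, Pérez-Abreu and Surgailis, 1998), valid for functions with square integrable gradients, states that
$$\operatorname{cov}(a(Z),Y(Z))=\int_0^1\mathbb E\left[\nabla a(Z)'\nabla Y(Z_t)\right]dt.\tag{15}$$
Define
$$H(v)=\mathbb E\left[L(Z_t-v)+L(e_t(\varepsilon)+v)-2L(e_t(\varepsilon/2))\mid Z\right].$$
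The third argument is the midpoint of the first two, so $H\ge0$. Also
$$\mathbb E[\nabla Y(Z_t)\mid Z]=\nabla H(0)-\varepsilon\,\mathbb E[\nabla L(e_t(\varepsilon))\mid Z].$$
The last term has expected length at most $\varepsilon\eta(1+b(\varepsilon,\delta))\le2\varepsilon\eta$.

Apply Lemma 1 at the noise levels $s$ and $(1-\varepsilon)s\ge s/2$. For $|v|\le1/\eta$,
$$0\le H(0)+\nabla H(0)'v+4\eta W|v|^2/s,$$
where $W=\mathbb E[2+L(Z_t)+L(e_t(\varepsilon))\mid Z]$ has mean at most $4$. Concavity and $\Gamma(2\varepsilon)\ge0$ give $\Gamma(\varepsilon)\ge\frac23\Gamma(\varepsilon/2)$. Therefore
$$\mathbb EH(0)=2\Gamma(\varepsilon/2)-\Gamma(\varepsilon)\le2\Gamma(\varepsilon).$$
Take $v$ opposite to $\nabla H(0)$, with length $\sqrt{\Gamma(\varepsilon)/\eta}\le1/\eta$, and take expectations. This gives $\mathbb E|\nabla H(0)|\le(2+16/s)\sqrt{\eta\Gamma(\varepsilon)}$. Substitute into (15) and use $\int_0^1(2+16/s)\,dt=2+8\pi<28$. ∎

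We now introduce notation for the proofs of Theorems 2, 3 and 5. Let
$$D_0=\mathbb ED(X),\qquad\varepsilon_0=\frac1{32k+D_0^2},\qquad\varepsilon_1=4\varepsilon_0\le\kappa/8,\qquad\Gamma_1=\Gamma(\varepsilon_1).$$
As $D$ is convex, $D(\delta)\le D_0$. Lemma 2 then gives
$$\Gamma_1\ge\kappa\varepsilon_1/2,\qquad\Gamma(2\varepsilon_1)\ge0.\tag{16}$$

Let $\mathcal T=\{\varepsilon_-(X)>\varepsilon_1\}$ and $\mathcal A=\{X\in\mathcal C\}$. The event $\mathcal T$ requires $D(X)<D_0/2$ and $D_0^2>3/\varepsilon_1$, and $D$ is 1-Lipschitz. On $\mathcal A$ we have $\varepsilon_-(X)=\kappa/32$. Thus
$$\mathbb P(\mathcal T)\le e^{-3/(8\varepsilon_1)},\qquad\text{and $\mathcal A\setminus\mathcal T$ is empty unless }\varepsilon_1\ge\kappa/32.\tag{17}$$

Let $\mathcal E$ be the event on which both of the following hold:

- Each of $1+L(e(\varepsilon))$, $\varepsilon\in\mathcal G\cup\{\varepsilon_1\}$, and $1+u(\varepsilon,X)$, $\varepsilon\in\mathcal G$, is within a factor $e^{\kappa/40}$ of its mean.
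- The variable $1+b(\kappa,X)$ is within a factor $e^{\kappa^2/40}$ of its mean.

By concentration, (14) and (6), $\mathbb P(\mathcal E^c)\le Ck\,e^{-\kappa^2/(C\eta^2)}\le\kappa^{20}$. On $\mathcal E$, any of these variables with mean at most $2$ is within $\kappa/16$ of its mean. By (4), on $\mathcal E$ we also have
$$L(e(\varepsilon))\le u(\varepsilon,X)+\kappa/8\quad\text{for all $\varepsilon\in\mathcal G$ with }u(\varepsilon,X)\le1.\tag{18}$$

For a weight satisfying (7), write $\widehat L=L(e(\varepsilon(X)))$.

**Lemma 4** *For any event $\mathcal F$,*
$$\mathbb E\left[(1+\widehat L)1_{\mathcal F\cup\mathcal T}\right]\le C\sqrt{k\,\mathbb P(\mathcal F\setminus\mathcal T)}+C\varepsilon_1^3.$$

**Proof:** Let $Q(\varepsilon)=(1+L(e(\varepsilon)))/(1+u(\varepsilon,X))$. Its logarithm is $\eta$-Lipschitz in $Z$, and by (4) and (14) it has mean at most $\eta^2/2$. Hence $\mathbb EQ(\varepsilon)^2\le C$. By (14) and (16), $1+L(Z)$ and $1+L(e(\varepsilon_1))$ also have second moments at most $C$.

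By convexity, $\widehat L\le\max\{L(Z),L(e(\varepsilon'))\}$ for any $\varepsilon'\ge\varepsilon(X)$. If $\varepsilon_+(X)\in\mathcal G$, take $\varepsilon'=\varepsilon_+(X)$. Otherwise $\varepsilon(X)=\varepsilon_-(X)$. In that case take $\varepsilon'=\varepsilon_1$ off $\mathcal T$, and on $\mathcal T$ take the number of the form $2^j\varepsilon_1$ in $[\varepsilon_-(X),2\varepsilon_-(X))$.

For the first and third choices $u(\varepsilon',X)\le1$, by definition and by Lemma 2 respectively. Then $1+L(e(\varepsilon'))\le2Q(\varepsilon')$. Summing over the possible values of $\varepsilon'$,
$$\mathbb E[(1+\widehat L)^21_{\mathcal T^c}]\le Ck,\qquad\mathbb E(1+\widehat L)^2\le C(k+\log(1/\varepsilon_1))\le C/\varepsilon_1.$$
Apply Cauchy-Schwarz on $\mathcal F\setminus\mathcal T$ and on $\mathcal T$, and use (17). ∎

**Proof of Theorem 2:** Let $Y=L(e(\varepsilon_1))-L(Z)$, so that $\mathbb EY=-\Gamma_1$. Let $a=\min\{\varepsilon_-(X)/\varepsilon_1,1\}$. Since $|\nabla\varepsilon_-|\le2\varepsilon_-^{3/2}$, the function $a$ is $2\sqrt{\varepsilon_1}$-Lipschitz in $Z$. By Markov's inequality, $D(X)\le2D_0$ with probability at least $1/2$. On that event $a\ge1/16$, so $\mathbb Ea\ge1/32$. Lemma 3 and (16) now give
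$$\mathbb E[aY]\le-\frac{\Gamma_1}{32}+2\sqrt{\varepsilon_1}\left(28\sqrt{\eta\Gamma_1}+2\varepsilon_1\eta\right)\le-\Gamma_1\left(\frac1{32}-80\sqrt{\frac\eta\kappa}-\frac{8\eta}\kappa\right)\le-\frac{\Gamma_1}{64}.\tag{19}$$

Off $\mathcal T$, convexity gives
$$L(e(\varepsilon_-(X)))\le(1-a)L(Z)+aL(e(\varepsilon_1))=L(Z)+aY.\tag{20}$$
The ceiling can exceed the floor only on $\mathcal A$. When it does, and $\mathcal E$ occurs, (18) gives
$$L(e(\varepsilon_+(X)))\le1-7\kappa/8\le L(Z)-3\kappa/4.\tag{21}$$
By (7) and convexity, $\widehat L$ is at most the larger of the losses at the floor and at the ceiling. Note also that $|Y+\Gamma_1|\le\kappa/8$ on $\mathcal E$.

Suppose first that $\Gamma_1\le\kappa/2$. Then $aY\ge-3\kappa/4$ on $\mathcal E$. By (20) and (21), $\widehat L\le L(Z)+aY$ outside $\mathcal T\cup(\mathcal A\setminus\mathcal E)$. The variable $L(Z)+aY$ is always nonnegative. Hence (19) and Lemma 4 give
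$$\mathbb E\widehat L\le1-\Gamma_1/64+C\sqrt{k\,\mathbb P(\mathcal A\setminus(\mathcal E\cup\mathcal T))}+C\varepsilon_1^3.$$
The third term is at most $C\kappa^9$. By (16) and (17), it vanishes unless $\Gamma_1\ge\kappa^2/64$. By (16), $\varepsilon_1^3\le\kappa\Gamma_1$. Therefore $\mathbb E\widehat L\le1-\Gamma_1(1/64-C\kappa)<1$.

Suppose next that $\Gamma_1>\kappa/2$. Then $Y\le-3\kappa/8$ on $\mathcal E$, so (20) and (21) give $\widehat L\le L(Z)-3\kappa a/8$ on $\mathcal E\setminus\mathcal T$. Lemma 4 with $\mathcal F=\mathcal E^c$ gives $\mathbb E\widehat L\le1-3\kappa/256+C\kappa^3<1$.

The statements about $\rho$ follow from Theorem 1. ∎

**Proof of Theorem 3:** By Lemma 4, an event of probability at most $\kappa^{20}$ contributes at most $C\kappa^3$ to $\mathbb E\widehat L$. Since $b(\varepsilon,\delta)\ge b(\varepsilon,0)=M(1-\varepsilon)$, we have $\Gamma(\varepsilon)\le J\varepsilon$.

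We first show that
$$\mathcal E\subset\mathcal A\quad\text{if }\Gamma(\varepsilon')\ge3J\kappa\text{ for some }\varepsilon'\in[0,1].\tag{22}$$
Such an $\varepsilon'$ is at least $3\kappa$, so $t=\kappa/\varepsilon'$ lies in $[\kappa,1/3]$. As $(1-\kappa)^2+\kappa^2\le(1-\kappa+\kappa^2)^2$,
$$\mathbb Eb(\kappa,X)\le\mathbb EL(\kappa\delta+(1-\kappa+\kappa^2)Z).$$
The last argument is the average of $\varepsilon'\delta+(1-\varepsilon')Z$, $2Z$ and $Z$, with weights $t$, $\kappa^2$ and $1-t-\kappa^2$. Hence $\mathbb Eb(\kappa,X)\le1-t\Gamma(\varepsilon')+J\kappa^2\le1-4\kappa^2$. On $\mathcal E$ this gives $b(\kappa,X)\le1-\kappa^2$, which proves (22).

*Proof of (8).* Let $\varepsilon^*$ maximize $\Gamma$ on $[0,1/2]$, with value $\Gamma^*$. If $\Gamma^*<4J\kappa$, then (8) follows from Theorem 2. Otherwise let $\varepsilon'$ be the largest grid point strictly below $\varepsilon^*$. By concavity, $\Gamma(\varepsilon')\ge(\varepsilon'/\varepsilon^*)\Gamma^*\ge\Gamma^*-J\kappa$. By (4) and (22), on $\mathcal E$,
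$$X\text{ is accepted and }u^\circ(X)\le1-\Gamma^*+2J\kappa.\tag{23}$$
By (18), $\widehat L\le u^\circ(X)+\kappa/8$ on $\mathcal E$. This proves (8).

*Proof of (9).* Let $\varepsilon_c=1/(1+c)$ and $w=1-\varepsilon_c$. If $\varepsilon_c<20\kappa$, then $B(c)\ge1-20J\kappa$ and Theorem 2 suffices. So assume $\varepsilon_c\ge20\kappa$, and let $\delta\sim\pi_c$ be independent of $Z$. Then $X^*=\sqrt{\varepsilon_c}X$ is standard normal, and $e(\varepsilon)\sim\mathrm N(0,s_\varepsilon^2I_p)$ with
$$s_\varepsilon^2=w+(\varepsilon-\varepsilon_c)^2/\varepsilon_c.$$
Call a grid point *near* if it is within $5\kappa$ of $\varepsilon_c$. Treating $w\le1/2$ and $w>1/2$ separately shows that $s_\varepsilon\le\sqrt w+8\kappa$ at near points.

Consider $1+L(X^*)$, $1+b(\kappa,X)$, and, for near $\varepsilon$, $1+u(\varepsilon,X)$ and $1+L(e(\varepsilon))$. The logarithm of each is a $2\eta$-Lipschitz function of a standard normal vector. With probability at least $1-\kappa^{20}$, all of them are within a factor $e^{\kappa/40}$ of their means. On that event three things hold.

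First, $|L(X^*)-1|\le\kappa$. Since $L(tX^*)/t$ is nondecreasing in $t$, it follows that $|\varepsilon^\dagger(X)-\varepsilon_c|\le3\kappa$.

Second, $\mathbb Eb(\kappa,X)=M(\sqrt{(1-\kappa)^2+\kappa^2/\varepsilon_c})\le1-\kappa/2$, so $X\in\mathcal C$.

Third, take a grid point $\varepsilon'\in[\varepsilon_c-5\kappa,\varepsilon_c-4\kappa]$. Then $\varepsilon'^2/\varepsilon_c+(1-2\varepsilon')_+\le\max(\varepsilon',1-\varepsilon')\le1-4\kappa$. Thus $\mathbb Eu(\varepsilon',X)\le1-2\kappa$, and so $\varepsilon_+(X)\ge\varepsilon'$.

It follows that $\varepsilon_S(X)$ is a near grid point. Therefore
$$\widehat L\le e^{\kappa/40}\left(1+M(\sqrt w+8\kappa)\right)-1\le B(c)+CJ\kappa.$$
By Lemma 4 given $\delta$, followed by Jensen's inequality, the complementary event contributes at most $C\kappa^3$. Hence $\mathbb E(\widehat L-B(c))_+\le CJ\kappa$, which implies (9).

*Proof of (10).* Now $L$ is a seminorm and $J=2$. Put $l=L(\delta)$. If $l\ge1/3$, use Theorem 2. Otherwise $\Gamma(1)=1-l>2/3$, so (22) applies. On $\mathcal E$ we have $L(X)\le1+l+\kappa$, which gives $\varepsilon^\dagger(X)\ge1-2l-3\kappa$. As $u(\varepsilon,X)=\varepsilon L(X)$ for $\varepsilon\ge1/2$, it also gives $\varepsilon_+(X)\ge1-l-3\kappa$. By the triangle inequality, $\widehat L\le(2l+3\kappa)L(Z)+l\le3l+C\kappa$ on $\mathcal E$. ∎

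**Proof of Corollary 1:** Take $S=\Sigma^{1/2}$, $\Omega=0$ and $X=S^{-1}Y$, so that $d=\rho_1^2/\sigma^2$. If $d$ is below a sufficiently large absolute constant, take $T=Y$. Otherwise $k=\lfloor\sqrt{d/(K\log d)}\rfloor$ satisfies (6). Take $T=(1-\varepsilon_S(X))Y$, and apply Theorem 2 and (10). ∎

**Proof of Theorem 4:** Let $\rho^*$ be the left side of (11), which we may assume finite. The passage to the normal experiment is standard. A diagonal argument gives a subsequence along which the limit superior of the risk is at most $\rho^*$ at each point of a countable dense subset of $\mathbf H$. The loss has compact sublevel sets, so the scaled errors are tight. By contiguity and Le Cam's third lemma, they converge under every $h$ along a further subsequence. By Theorem 8.3 of van der Vaart (1998), the limits are the laws of $T-G'h$ for a randomized estimator $T$ in the experiment $\mathrm N(h,V)$. By Fatou's lemma, $\mathbb E_h\ell(T-G'h)\le\rho^*$ on the dense subset, and then on all of $\mathbf H$.

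After a linear transformation, this experiment consists of independent observations $X\sim\mathrm N(\delta,I_p)$ and $X_0\sim\mathrm N(\delta_0,I_{m-p})$. Here $G'h=S\delta+S_0\delta_0$ with $S_0S_0'=\Omega$, and $\mathbf H$ does not restrict $\delta_0$. Give $\delta$ and $\delta_0$ the independent priors $\pi_c$ and $\mathrm N(0,\tau I)$. Put $w=c/(1+c)$ and
$$\ell_\tau(y)=\mathbb E\ell\left(y+\sqrt{\tau/(1+\tau)}\,U\right).$$

Given the data, the randomization and $\delta$, the expected loss is $\xi=\ell_\tau(a-S(\delta-wX))$, where $a$ depends only on the data and the randomization. Thus $\mathbb E[\xi\mid\delta]\le\rho^*$ for $\delta\in\mathcal D$. Given the data, $\delta-wX\sim\mathrm N(0,wI_p)$. By Anderson's (1955) inequality, a shift cannot increase the centered Gaussian probability of a symmetric convex set. Hence $\xi$ is stochastically at least as large as $\ell_\tau(\sqrt wSN)$. With $B'=\rho_0+\Delta B(c)$, Jensen's inequality gives
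$$\pi_c(\mathcal D)(B'-\rho^*)\le\mathbb E(B'-\xi)_+\le\mathbb E\left(B'-\ell_\tau(\sqrt wSN)\right)_+.$$

As $\tau\to\infty$, the right side tends to $\Delta\,\mathbb E(B(c)-L(\sqrt wN))_+$. This expectation is at most $1$, and at most half the standard deviation of $L(\sqrt wN)$. The Gaussian Poincaré inequality $\operatorname{var}F\le\mathbb E|\nabla F|^2$ and (14) bound the latter quantity by $\eta e^{\eta^2}$. Since $\min(1,\eta e^{\eta^2})\le2\eta$, we obtain (11).

Finally, the median of a convex function of a Gaussian vector does not exceed its mean (Kwapień, 1994). Hence $\pi_c\{L(\delta)\le M(\sqrt c)\}\ge1/2$. ∎

The next lemma replaces Lemma 3 when the loss is non-coverage. For constant $a$ it is a case of Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. The proof adapts the transport arguments of Knothe (1957) and McCann (1997).

**Lemma 5** *Let $F:[0,1]\times\mathbb R^p\to[0,1]$ be log-concave and upper semicontinuous. Suppose that $I_j=\mathbb EF(j,Z)>0$ for $j=0,1$, and put $\gamma=\log(I_1/I_0)$. Let $a:\mathbb R^p\to(0,1/2]$ be Lipschitz, with $|\nabla a|^2/a$ bounded. Then*
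$$\mathbb E\left[F(a(Z),Z)\exp\left(-\gamma a(Z)+\frac{|\nabla a(Z)|^2}{a(Z)}\right)\right]\ge I_0.$$

**Proof:** The function $F_s(t,z)=\mathbb EF(t,z+sN)$ is log-concave. As $s\to0$, we have $\limsup F_s\le F$ pointwise and $\mathbb EF_s(j,Z)\to I_j$. By the reverse Fatou lemma it suffices to treat $F_s$. We may thus assume that $F(0,\cdot)$ and $F(1,\cdot)$ are positive and smooth, with bounded derivatives.

Let $\phi$ be the standard normal density and $f_j=F(j,\cdot)\phi/I_j$. Let $T$ be the Knothe map from $f_0$ to $f_1$, obtained by matching successive conditional distribution functions. It is a $C^1$ bijection whose Jacobian is triangular with positive diagonal, and $f_0(z)=f_1(T(z))\det\nabla T(z)$. Put $v(z)=T(z)-z$ and $T_t(z)=z+tv(z)$. Each $T_t$ is also a triangular $C^1$ bijection, and $\det\nabla T_t\ge(\det\nabla T)^t$ by the arithmetic-geometric mean inequality.

For $y=T_t(z)$ we have $\phi(y)=\phi(z)^{1-t}\phi(T(z))^te^{t(1-t)|v(z)|^2/2}$. Log-concavity of $F$ then gives, for $t\le1/2$,
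$$F(t,y)\phi(y)\det\nabla T_t(z)\ge I_0f_0(z)\exp\left(\gamma t+t|v(z)|^2/4\right).\tag{24}$$

Define the locally Lipschitz map $\Psi(y)=T_{a(y)}^{-1}(y)$. It is onto, because for each $z$ the continuous function $t-a(T_t(z))$ has a zero in $[0,1]$. Differentiating $y=z+a(y)v(z)$, with $z=\Psi(y)$, gives almost everywhere
$$|\det\nabla\Psi(y)|=\frac{|1-\nabla a(y)'v(z)|}{\det\nabla T_{a(y)}(z)}\le\frac{e^{|\nabla a(y)||v(z)|}}{\det\nabla T_{a(y)}(z)}.$$
By the area formula and surjectivity, $1\le\int f_0(\Psi(y))|\det\nabla\Psi(y)|\,dy$. Substitute the last display and (24) with $t=a(y)$, and use $|\nabla a||v|-a|v|^2/4\le|\nabla a|^2/a$. ∎

**Proof of Theorem 5:** Take $K_\alpha\ge K$, so that (6) holds. Put $\Lambda(y)=(\|U+Sy\|-\rho_0)/\Delta$ and $\bar t=(t_\alpha-\rho_0)/\Delta$. For fixed $\varepsilon$ and $x$, the variable $\Lambda((1-\varepsilon)Z-\varepsilon x)$ has mean $b(\varepsilon,x)$. It is a Lipschitz function of a standard normal vector, with constant $d_*^{-1/2}\le\kappa^2/\sqrt{K_\alpha}$. The same constant applies to $u(\varepsilon,X)$.

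For $K_\alpha$ large, concentration and (4) give three facts.

(i) $|\bar t-1|\le\kappa^2/4$.

(ii) $\mathbb P\left(\Lambda((1-\kappa)Z-\kappa x)\le1-\kappa^2/2\right)\ge1-\alpha/4$ for every $x\in\mathcal C$.

(iii) The event $\mathcal B$ that $\Lambda(e(\varepsilon))\ge u(\varepsilon,X)+\kappa/2$ for some $\varepsilon\in\mathcal G$ has probability at most $\kappa^{20}$.

The distribution of $\Lambda(Z)$ is continuous. Fix $t'<\bar t$ so close to $\bar t$ that $t'\ge1-\kappa^2/2$ and $I_0=\mathbb P(\Lambda(Z)\le t')\ge1/3$. Note that $I_0\le1-\alpha$. Let $\omega(y)=\mathbb P(\Lambda(y)\le t')$. This function is even, upper semicontinuous and log-concave. For $v\ge0$ define
$$\Phi(v,y)=\omega\left(\frac y{1+v}\right)^{1+v},\qquad I(v,y)=\mathbb E\Phi(v,Z-y).$$
The perspective of a concave function is concave, so $\Phi$ is jointly log-concave. By Prékopa's theorem, so is $I$.

We first bound the gain from a fixed weight. Write $\delta=x_0+y_0$ with $x_0\in\mathcal C$ and $|y_0|=D(\delta)\le D_0$. Let $v_\kappa=\kappa/(1-\kappa)\le2\kappa$. By (ii) and Jensen's inequality,
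$$I(v_\kappa,v_\kappa x_0)\ge(1-\alpha/4)^2\ge1-\alpha/2\ge e^{\alpha/2}I_0.$$
Since $\omega$ is even, $I(0,y)=e^{-|y|^2/2}\mathbb E[\omega(Z)\cosh(y'Z)]\ge e^{-|y|^2/2}I_0$.

Let $v_1=4\varepsilon_1$. Then $2v_1\le v_\kappa$ and $v_1|y_0|^2\le16$. The point $(v_1,v_1\delta)$ is the midpoint of $(2v_1,2v_1x_0)$ and $(0,2v_1y_0)$. Log-concavity therefore gives
$$\gamma=\log\frac{I(v_1,v_1\delta)}{I_0}\ge\frac{v_1\alpha}{2v_\kappa}-v_1^2|y_0|^2\ge v_1\left(\frac{\alpha k}4-16\right).\tag{25}$$

We now pass to the random weight. Let $\tilde\varepsilon=\min\{\varepsilon_-(X),\varepsilon_1\}$, $\tilde v=\tilde\varepsilon/(1-\tilde\varepsilon)$ and $a=\tilde v/v_1\in(0,1/2]$, all viewed as functions of $Z$. From $|\nabla\tilde v|\le4\tilde v^{3/2}$ we get $|\nabla a|^2/a\le8\tilde v$. If $\alpha k\ge100$, then (25) gives $-\gamma a+|\nabla a|^2/a\le-\tilde\varepsilon$.

Apply Lemma 5 to $F(t,z)=\Phi(tv_1,z-tv_1\delta)$. Since $F(a,Z)\le\omega(e(\tilde\varepsilon))$, we obtain
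$$I_0\le\mathbb E\left[\omega(e(\tilde\varepsilon))\exp(-\tilde\varepsilon)\right].$$
In particular $\mathbb E\omega(e(\tilde\varepsilon))\ge1/3$. By Markov's inequality for $D(X)$, the event $\{\tilde\varepsilon\ge\varepsilon_0/16\}$ has probability at least $3/4$. It thus carries at least $1/12$ of that expectation, and on it $1-\exp(-\tilde\varepsilon)\ge\varepsilon_0/32$. Hence $\mathbb E\omega(e(\tilde\varepsilon))\ge I_0+\varepsilon_0/384$. Using the independence of $U$ and $Z$, and letting $t'\uparrow\bar t$,
$$\mathbb P\left(\Lambda(e(\tilde\varepsilon))<\bar t\right)\ge1-\alpha+\varepsilon_0/384.\tag{26}$$

Suppose that the event in (26) occurs, and that neither $\mathcal T$ nor $\mathcal A\cap\mathcal B$ does. If $X$ is not accepted, then $\varepsilon_M(X)=\tilde\varepsilon$ and $t^*(X)=t_\alpha$. If $X$ is accepted, then $\Lambda(e(\varepsilon_M(X)))<u^\circ(X)+\kappa/2\le\bar t$. In both cases $\|U+Se(\varepsilon_M(X))\|<t^*(X)$. By (17) and (iii), this strict inequality has probability at least
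$$1-\alpha+\frac{\varepsilon_0}{384}-e^{-3/(32\varepsilon_0)}-\kappa^{20}1\{\varepsilon_0\ge\kappa/128\}.$$
This exceeds $1-\alpha$, because $\varepsilon_0\le\kappa/32$ and $k$ is large.

The quantile $t_\alpha$ is continuous in $(S,\Omega)$. The proof of Theorem 1 thus gives joint convergence of the scaled error and $\widehat t^*$. The portmanteau theorem for open sets yields (12).

It remains to prove (13). If $\Gamma^*\ge4J\kappa$, then (23) gives (13) on $\mathcal E$. Otherwise (i) gives $\bar t\le1-\Gamma^*+5J\kappa$, and (13) always holds. ∎

**Proof of Theorem 6:** *Part 1.* Choose $\delta$ with $L(\delta)=3$ and $|\delta|=3\sqrt d$. By Markov's inequality, the event $\|T-S\delta\|\le2\Delta$ has probability at least $1/2$ under $\delta$. By Cauchy-Schwarz, it has probability at least $e^{-|\delta|^2}/4$ under zero. On this event $\|T\|\ge\Delta$.

For the other parts, fix $a\in(0,1)$ and put $s=a\Delta$. Recall that $\Delta\to\infty$ and $\Delta\le\sqrt{2\log(2p)}$.

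*Part 2.* The estimators $0$ and $X$ give the upper bound. For the lower bound take $a<\min(\sqrt c,1)$, and let the coordinates of $\delta$ be independent and uniform on $\{-s,s\}$. The best rule recovers all the signs with probability $(1-\mathbb P(Z_1>s))^p\to0$. A single wrong sign costs at least $s$. Let $a\uparrow\min(\sqrt c,1)$.

*Parts 3 and 4.* We use the classical fact that a single coordinate of size $s$ cannot be detected (Ingster and Suslina, 2003). Let $\delta^{(j)}$ be $s$ times the $j$th unit vector. The uniform mixture over these points has likelihood ratio $Q=p^{-1}\sum_je^{sX_j-s^2/2}$ with respect to $\mathbb P_0$. Choose $\nu\in(0,1)$ with $(1+\nu)a^2<1$. The inequality of von Bahr and Esseen (1965) gives
$$\mathbb E_0|Q-1|^{1+\nu}\le Cp^{-\nu}e^{\nu(1+\nu)s^2/2}\to0.$$
The total variation distance between the mixture and $\mathbb P_0$ therefore tends to zero.

Since $\|T-\delta^{(j)}\|\ge(s-\|T\|)_+$, it follows that
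$$\overline\rho(0,T_p)+\max_j\overline\rho(\delta^{(j)},T_p)\ge a-o(1).$$
On the other hand $b(\bar\varepsilon,0)=1-\bar\varepsilon$, and
$$b(1/2,\delta^{(j)})\le\mathbb E\max\{\|Z\|,\ s+|Z_j|\}/(2\Delta)\to1/2.$$
The two excess risks thus sum to at least $a+\bar\varepsilon-3/2-o(1)$. Letting $a\uparrow1$ proves part 3.

For part 4, the ball contains some $\delta^{(j)}$ with probability at least $1-\alpha$ under the mixture, and hence with probability at least $1-\alpha-o(1)$ under $\mathbb P_0$. Under $\mathbb P_0$ it also contains zero with probability at least $1-\alpha$. When it contains both points, its radius is at least $s/2$. ∎
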